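# Independence Rules That Characterize Sets of Probabilities and Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A calculus of uncertainty is taken to be any commutative semiring of plausibility values. It is shown that a calculus obeys all the laws of probabilistic conditional independence iff it obeys weak union and one rule on four variables. This happens iff independence in the calculus is independence in a set of (possibly nonstandard) probability measures. No order, continuity, or cancellation is assumed. For calculi with division, the four-variable rule alone forces conditional plausibilities to be tuples of conditional probabilities, and a second rule characterizes sets of ranking functions. The second rule holds for all finite-valued ranking functions and fails for a strictly positive probability measure.

## 1 INTRODUCTION

Halpern [2000] showed that Bayesian networks need very little of probability. Given suitable analogues of addition and multiplication, conditional independence has the semi-graphoid properties. This covers ranking functions, possibility measures, and his representation $\mathrm{Pl}_{\mathcal P}$ of a set $\mathcal P$ of probability measures, which assigns to an event the tuple of its probabilities. But probabilistic independence has many further laws. No finite set of rules generates them [Studený 1992], and it is undecidable whether a given rule is one of them [Kühne and Yashfe 2022; Li 2023].

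Which representations of uncertainty obey *all* of these laws? Studený [1993] and Spohn [1994] compared particular calculi and found that their laws differ. Barlag et al. [2023] defined independence over an arbitrary commutative semiring and asked how its properties depend on the algebra. Hannula [2023] gave sufficient conditions for the semi-graphoid properties, and compared semirings by embedding totally ordered cancellative ones in ordered fields. These results go from the algebra to the laws. There is also a tradition, going back to Cox [1946], of deriving probability from assumptions on plausibility values (see [Halpern 1999]). The closest work of this kind is that of Arnborg and Sjödin [2015], who arrive at sets of nonstandard probability measures. They assume strictly monotonic operations, which excludes ranking functions from the start.

Here I go from the laws to the algebra. The main result is that, given weak union, everything depends on one rule:

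M. If $I(A,B)$, $I(A,B|C)$, $I(C,D|A)$, and $I(C,D|B)$, then $I(C,D)$.

This rule goes back to the work of Matúš [1995] on four random variables. It also follows from the conditional information inequality of Zhang and Yeung [1997]. I show that a calculus obeying weak union and M obeys every law of probabilistic independence, because its independencies are those of sets of probability measures. If the calculus has division, then M holds iff its conditional plausibility measures are, up to a fixed renaming of values, of the form $\mathrm{Pl}_{\mathcal P}$, with infinitesimals allowed. Thus Halpern's example is the general case. I also give a rule that plays the same role for ranking functions.

Section 2 defines calculi and their independence relations. Section 3 proves the main theorem. Section 4 shows that zeros are inessential for calculi with division, and that M cannot be replaced by the better-known rules of Studený. Section 5 treats ranking functions, and Section 6 concludes.

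## 2 CALCULI AND INDEPENDENCE

A *calculus* is a commutative semiring $(K,+,\cdot,0,1)$. That is, both operations are commutative and associative, with identities $0$ and $1$, multiplication distributes over addition, and $0\cdot a=0$. A *unit* is an element with a multiplicative inverse. The calculus *has division* if $0\ne1$, every nonzero element is a unit, and sums of nonzero elements are nonzero.

All variables have finite ranges, and a world is an assignment of values to finitely many variables. A *$K$-measure* is a function $m$ from worlds to $K$, extended to sets of worlds by summation. It need not be normalized. It is *regular* if no world gets the value $0$. I write $m(\mathbf x)$ for $m(\mathbf X=\mathbf x)$.

**Definition 2.1:** For pairwise disjoint sets $\mathbf X,\mathbf Y,\mathbf Z$ of variables, the statement $I(\mathbf X,\mathbf Y|\mathbf Z)$ *holds for* $m$ if, for all $\mathbf x,\mathbf y,\mathbf z$,
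$$m(\mathbf x,\mathbf y,\mathbf z)\,m(\mathbf z)=m(\mathbf x,\mathbf z)\,m(\mathbf y,\mathbf z).\tag{1}$$
If $\mathbf Z$ is empty, then $m(\mathbf z)$ is the total weight, and I write $I(\mathbf X,\mathbf Y)$. ∎

This is the definition of Barlag et al. [2023]. If $K$ has division and $m\neq0$, then $\mathrm{Pl}_m(U|V)=m(U\cap V)/m(V)$, defined when $m(V)\ne0$, is an algebraic conditional plausibility measure in Halpern's sense.[^1] In that case (1) is equivalent to his definition of independence.

[^1]: Put $a\le b$ if $a+c=b$ for some $c$. For antisymmetry, suppose that $1+a+b=1$ with $c=a+b\ne0$. Then $1+a=(a/c)(1+c)+b/c=1$. The order plays no role in the results below.

**Probabilities and sets of probabilities:** Probability is the calculus $\mathbb R_{\ge0}$. A family of probability measures indexed by $J$ is a measure with values in $\mathbb R_{\ge0}^J$. Here (1) says that independence holds for every member, which is *type-1 independence* [Campos and Moral 1995]. If the members have the same null sets, then the values lie in $\mathbb R_{>0}^J\cup\{0\}$, which has division, and $\mathrm{Pl}_m$ is $\mathrm{Pl}_{\mathcal P}$. Replacing $\mathbb R$ by other ordered fields gives *nonstandard* probabilities.

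**Ranking functions:** Take $\mathbb Z\cup\{\infty\}$, with $\min$ as addition and $+$ as multiplication. The normalized measures are the ranking functions, which go back to Spohn [1988]. The regular ones give every world a finite rank.

**Possibility measures:** Take $[0,1]$, with $\max$ as addition and either the usual product or $\min$ as multiplication. In the second case, (1) is noninteractivity.

I often use the following observation. In any calculus, (1) holds if $m(\mathbf x,\mathbf y,\mathbf z)$ has the *product form* $f(\mathbf x,\mathbf z)g(\mathbf y,\mathbf z)$, as substitution shows. If $K$ has division, then the converse holds too.

A *rule* has finitely many independence statements as premises and one as conclusion. A calculus $K$ *obeys* the rule if, for all choices of ranges, every $K$-measure satisfying the premises satisfies the conclusion. A *law of probability* is a rule obeyed by $\mathbb R_{\ge0}$. One such law is weak union, which I need only in the following form:

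WU. If $I(X,\{Y,E\})$, then $I(X,Y|E)$.

By the observation on product forms, every calculus with division obeys WU.

**Proposition 2.2:** *M is a law of probability.*

**Proof:** This is known, but the following calculation motivates Section 3. Let $\mu$ satisfy the premises, and sum only over values of positive probability. The last two premises give
$$\mu(c,d)=\sum_a\frac{\mu(a,c)\mu(a,d)}{\mu(a)}=\sum_b\frac{\mu(b,c)\mu(b,d)}{\mu(b)}.$$
Multiplying these expressions and using the first two premises gives
$$\mu(c,d)^2=\mu(c)\sum_{a,b}\mu(c|a,b)\,\mu(a,d)\,\mu(b,d).$$
Hence $\sum_c\mu(c,d)^2/\mu(c)=\mu(d)^2$. Equivalently, $\sum_c\mu(c)(\mu(d|c)-\mu(d))^2=0$. ∎

## 3 SETS OF PROBABILITIES

A *reading* of $K$ is a map $h$ from $K$ to the nonnegative elements of some real closed field that preserves $0$, $1$, sums, and products. If $m$ is a $K$-measure, then $h\circ m$ is either zero or can be normalized to a possibly nonstandard probability measure. Let $\mathcal P_m$ be the family of probability measures obtained in this way.

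**Theorem 3.1:** *For every calculus $K$, the following are equivalent:*

(a) *$K$ obeys WU and M.*

(b) *For every $K$-measure $m$, an independence statement holds for $m$ iff it holds for every member of $\mathcal P_m$.*

(c) *$K$ obeys every law of probability.*

(d) *For every $K$-measure $m$, some real-valued probability measure on the same variables, possibly with larger ranges, has exactly the independencies of $m$.*

**Corollary 3.2:** *A calculus with division obeys M iff it embeds in a product of ordered fields in such a way that each nonzero element has all its coordinates positive. Under this embedding, every $\mathrm{Pl}_m$ is $\mathrm{Pl}_{\mathcal P}$ for a family $\mathcal P$ of possibly nonstandard probability measures with the same null sets.*

The proof of Proposition 2.2 used two facts about the reals: one can subtract, and a positively weighted sum of squares vanishes only if each term does. The plan is to recover both facts from M by applying it to suitable measures. The first step is to arrange for enough division.

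Let $S\subseteq K$ contain $1$ and be closed under products. The calculus $S^{-1}K$ consists of the fractions $a/s$ with $a\in K$ and $s\in S$, where $a/s=a'/s'$ iff $ts'a=tsa'$ for some $t\in S$.

Call a calculus *normal* if every element of the form $1+a$ is a unit. In a normal calculus, a unit plus any element is a unit, and we can compute with nonnegative rational coefficients. If $S$ is closed under adding arbitrary elements of $K$, then $S^{-1}K$ is normal. In particular, $K^\circ=\{1+a:a\in K\}^{-1}K$ is normal.

**Lemma 3.3:**

(a) *$S^{-1}K$ obeys every rule that $K$ obeys.*

(b) *If $K$ obeys WU, then a statement holds for a $K$-measure iff it holds for its image in $K^\circ$.*

**Proof:** (a) Since (1) is homogeneous, multiplying a measure by a unit does not change its independencies. So it suffices to consider a measure over $S^{-1}K$ that is the image of a $K$-measure $m$. Suppose that the image satisfies the premises. These are finitely many equations, so for some $s\in S$ they all hold in $K$ after multiplication by $s$. Then $sm$ satisfies the premises, and hence the conclusion. So does the image of $m$, because $s$ becomes a unit.

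(b) One direction is immediate. For the other, suppose that (1) holds in $K^\circ$. Fix $\mathbf z$, and regard $n(\mathbf x,\mathbf y)=m(\mathbf x,\mathbf y,\mathbf z)$ as a measure on two variables $X,Y$, with total weight $N$. There is $a\in K$ such that
$$(1+a)\,n(x,y)N=(1+a)\,n(x)n(y)\quad\text{for all }x,y.$$
Add a binary variable $E$, giving $(x,y,0)$ weight $n(x,y)$ and $(x,y,1)$ weight $a\,n(x,y)$. The displayed equation gives $I(X,\{Y,E\})$. By WU we have $I(X,Y|E)$, which at $E=0$ is (1). ∎

In the next four lemmas, **$K$ is a normal calculus that obeys M**.

**Lemma 3.4:** *If $t=x+y+e$ and $xt=yt$, then $x=y$.*

**Proof:** Let $A,B,C$ be binary, and let $D$ range over $\{0,1,2,3\}$. For each $c\in\{0,1\}$, assign the following weights to worlds with $A=C=c$:

| $(B,D)$ | $(0,3)$ | $(1,c)$ | $(1,1-c)$ | $(1,2)$ |
|---|---|---|---|---|
| weight | $1$ | $x$ | $y$ | $e$ |

All other worlds get weight $0$. Since $A=C$, both $I(A,B|C)$ and $I(C,D|A)$ hold. Since $m(a,b)$ does not depend on $a$, so does $I(A,B)$. For $I(C,D|B)$, the only nontrivial equations are $2tx=t(x+y)=2ty$, and these follow from $xt=yt$.

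Thus M gives $I(C,D)$. At $D=0$, this says that $2(1+t)x=(1+t)(x+y)=2(1+t)y$. Since $2(1+t)$ is a unit, $x=y$. ∎

The remaining applications of M all have the following shape.

**Lemma 3.5:** *For $c$ in a finite set, let $p_c\in K$, and let $n_c$ be a $K$-measure on $A,B,D$ of total weight $1$. Suppose that there are $K$-valued functions $q_c$ and $\alpha$, with $\alpha$ not depending on $c$, such that*

(i) *$n_c(a,b)=q_c(a)q_c(b)$;*

(ii) *$n_c(a,d)=q_c(a)\alpha(a,d)$ and $n_c(b,d)=q_c(b)\alpha(b,d)$;*

(iii) *$\sum_cp_cn_c(a,b)$ does not depend on $(a,b)$.*

*Then $n_c(d)=n_{c'}(d)$ whenever $p_c$ and $p_{c'}$ are units.*

**Proof:** Let $m(a,b,c,d)=p_cn_c(a,b,d)$. Conditions (i)–(iii) give product forms for the four premises of M. The conclusion says that $p_cn_c(d)P=p_cm(d)$, where $P=\sum_cp_c$. If $p_c$ is a unit, then so is $P$, and $n_c(d)=m(d)/P$. ∎

Write $x\sim y$ if $x+z=y+z$ for some $z$. This equivalence relation respects sums and products. The idea of the next proof is that, if two coins have equivalent biases, then giving one of them enough weight hides the dependence that mixing them would otherwise create.

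**Lemma 3.6:** *If $x\sim y$, then $x=y$.*

**Proof:** First suppose that $s=x+y$ is a unit. Put $u=x/s$ and $v=y/s$. Then $u+v=1$ and $u\sim v$, so $u\sim\frac12\sim v$.

Let $A,B,D$ be binary and let $c\in\{0,1\}$. Write $u_c$ and $v_c$ for $q_c(1)$ and $q_c(0)$, and take
$$(u_0,v_0)=(\tfrac12,\tfrac12),\qquad(u_1,v_1)=(u,v).$$
Each of the four products $q_1(a)q_1(b)$ is equivalent to $\frac14$. Adding the four witnesses and $1$, we get a unit $z$ such that $z+q_1(a)q_1(b)=z+\frac14$ for all $a,b$. Take $p_0=4z$ and $p_1=1$. Then condition (iii) of Lemma 3.5 follows from (i).

Suppose that $\lambda,\bar\lambda,r_0,r_1\in K$ satisfy
$$\lambda u_c+r_c=u_c^2,\qquad r_c+u_cv_c=\bar\lambda u_c\qquad(c=0,1).\tag{2}$$
Define $n_c$ as follows, giving all other worlds weight $0$:

| $(A,B,D)$ | $(1,1,1)$ | $(1,1,0)$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,0)$ |
|---|---|---|---|---|---|
| weight | $\lambda u_c$ | $r_c$ | $u_cv_c$ | $u_cv_c$ | $v_c^2$ |

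Then (i) holds, and (ii) holds with $\alpha(1,1)=\lambda$, $\alpha(1,0)=\bar\lambda$, $\alpha(0,1)=0$, and $\alpha(0,0)=1$. By Lemma 3.5 at $D=1$, (2) therefore implies that $\lambda/2=\lambda u$.

I use this twice. First take
$$\lambda=u/2,\quad\bar\lambda=u/2+v,\quad r_0=v/4,\quad r_1=u^2/2.$$
Then (2) follows from $u+v=1$, and we obtain $u^2=u/2$. It follows that $u=u^2+uv=u/2+uv$, so $u/4+uv/2=u/2$. Applying the last equation twice gives
$$u/4+uv=u/2+uv/2=3u/4.$$
So (2) also holds for
$$\lambda=1/4,\quad\bar\lambda=3/4,\quad r_0=1/8,\quad r_1=u/4.$$
This time we obtain $u=\frac12$. By symmetry $v=\frac12$, so $x=y$.

For general $s$, let $S=\{s^k+e:k\ge0,\ e\in K\}$. The calculus $S^{-1}K$ is normal, it obeys M by Lemma 3.3(a), and $s$ is a unit in it. By the case just proved, $x$ and $y$ have the same image there. Thus
$$x(s^k+e)=y(s^k+e)$$
for some $k$ and $e$. If $k\ge1$, then Lemma 3.4, applied to $xs^{k-1}$ and $ys^{k-1}$, gives $xs^{k-1}=ys^{k-1}$. This is an equation of the same form with smaller $k$. So we may assume that $k=0$, and then $x=y$ by normality. ∎

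By Lemma 3.6, $K$ embeds in the commutative ring $R$ of its formal differences.

**Lemma 3.7:** *If $\sum_{i=1}^na_ir_i^2=0$, where $a_i\in K$, $r_i\in R$, and $a_1=1$, then $r_1=0$.*

**Proof:** Write $r_i=x_i-y_i$ with $x_i,y_i\in K$, and let $t=1+\sum_i(x_i+y_i)$. Then $t$ and all the elements $t\pm r_i$ are units of $K$. Let $c$ range over the pairs $(i,\pm)$, and put $p_c=a_i$ and $f_c=\pm r_i/t$. Then $1+f_c$ and $1-f_c$ are units of $K$, and
$$\sum_cp_cf_c=0,\qquad\sum_cp_cf_c^2=0.\tag{3}$$
Let $A,B,D$ range over $\{1,-1\}$. Put $q_c(a)=(1+af_c)/2$ and
$$n_c(a,b,d)=q_c(a)\,q_c(b)\,\frac{3+d(a+b-f_c)}{6}.$$
The last numerator is $(1+da)+(1+db)+(1-df_c)$, so it is a unit of $K$.

Summing over $d$ gives condition (i) of Lemma 3.5. Since $\sum_bq_c(b)=1$ and $\sum_bb\,q_c(b)=f_c$, condition (ii) holds with $\alpha(a,d)=(3+da)/6$. Condition (iii) follows from (3).

Finally, $n_c(d)=(3+df_c)/6$. Applying Lemma 3.5 to $(1,+)$ and $(1,-)$ gives $r_1/t=-r_1/t$, so $r_1=0$. ∎

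**Proposition 3.8:** *If a normal calculus obeys M, then any two distinct elements of it are distinguished by some reading.*

**Proof:** I use the following case of the formal Positivstellensatz of Krivine and Stengle [Bochnak, Coste, and Roy 1998, Section 4.4].

> Let $R$ be a commutative ring, and let $T\subseteq R$ contain all squares and be closed under sums and products. Suppose that $h(r)=0$ for every ring homomorphism $h$ from $R$ to a real closed field that is nonnegative on $T$. Then $-r^{2k}\in T$ for some $k\ge0$.

Let $T$ consist of all sums $\sum_ia_ir_i^2$ with $a_i\in K$ and $r_i\in R$. Since $K\subseteq T$, each such $h$ restricts to a reading. Suppose that no reading distinguishes $x$ from $y$, and let $r=x-y$. Then $(r^k)^2+\tau=0$ for some $k$ and some $\tau\in T$. By Lemma 3.7, $r^k=0$. Hence $r^{2^j}=0$ for some $j$. Repeated use of Lemma 3.7 with $n=1$ gives $r=0$. ∎

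**Proof of Theorem 3.1:** Assume (a). Readings preserve (1), so a statement that holds for $m$ holds throughout $\mathcal P_m$. Conversely, suppose that it holds throughout $\mathcal P_m$. Then it holds for $h\circ m$ for every reading $h$, since the zero measure satisfies all statements. By Lemma 3.3(a) and Proposition 3.8, it holds for the image of $m$ in $K^\circ$. By Lemma 3.3(b), it holds for $m$. This proves (b).

The step from (b) to (c) is a model-theoretic transfer of the kind used by Hannula [2023]. For fixed ranges, a law of probability is a first-order sentence about ordered fields that is true in $\mathbb R$. By Tarski's theorem, it is true in every real closed field. So if $m$ satisfies its premises, then every member of $\mathcal P_m$ satisfies its conclusion. By (b), so does $m$.

Assume (c), and let $\Sigma$ be the set of statements that hold for $m$. For each statement $\sigma\notin\Sigma$, the rule "if $\Sigma$, then $\sigma$" is not obeyed by $K$. So some real probability measure $\mu_\sigma$ satisfies $\Sigma$ but not $\sigma$. Form the product of these finitely many measures, letting each variable be the tuple of its copies. A statement holds in the product iff it holds in every factor. This proves (d).

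Finally, (d) implies (a), because WU and M are laws of probability. ∎

**Proof of Corollary 3.2:** A calculus with division is normal, and a reading maps units to positive elements. So Proposition 3.8 gives the embedding. The coordinate of $\mathrm{Pl}_m(U|V)$ at a reading $h$ is $h(m(U\cap V))/h(m(V))$, which is a conditional probability. Conversely, M holds in every ordered field by the proof of Proposition 2.2, and (1) can be checked coordinatewise. ∎

Neither sets nor infinitesimals can be omitted from the corollary. Both $\mathbb R_{>0}^2\cup\{0\}$ and the nonnegative part of a non-Archimedean ordered field obey M.

## 4 THE STRENGTH OF THE RULE

The proof of Lemma 3.6 uses worlds of weight $0$. For calculi with division they can be avoided. The one exception is the Boolean calculus $\{0,1\}$, whose regular measures are trivial.

**Proposition 4.1:** *Suppose that $K$ has division and more than two elements. If M holds for all regular $K$-measures, then $K$ obeys every law of probability.*

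**Proof:** It suffices to recover the conclusions of Lemmas 3.6 and 3.7, since these yield the embedding of Corollary 3.2. The measure in the proof of Lemma 3.7 is regular once terms with $a_i=0$ are discarded.

For Lemma 3.6, suppose first that $x\sim y$ with $x,y\ne0$. Use the first choice of parameters in that proof, so that $\lambda=u/2$. Put $\varepsilon=\lambda u_0u_1$, and replace $n_c(a,b,d)$ by
$$\frac{n_c(a,b,d)+\varepsilon q_c(a)q_c(b)}{1+2\varepsilon}.$$
These measures are regular and still satisfy (i)–(iii). Writing $\xi_c=\lambda u_c$, we get $\xi_0+\varepsilon=\xi_1+\varepsilon$. Now $\varepsilon$ is a summand of each $\xi_c$, since $\xi_c=\varepsilon+\lambda u_cv_{1-c}$. Therefore $\xi_0+\xi_0=\xi_1+\xi_0=\xi_1+\xi_1$. Dividing by $2\lambda$ gives $u=\frac12$. Likewise $v=\frac12$, so $x=y$.

If $x\sim0$ for some $x\ne0$, then multiplication shows that every element is equivalent to $0$. By the previous paragraph all nonzero elements would be equal, contrary to assumption. ∎

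It is natural to ask whether M could be replaced by the rule with which Studený [1989] showed the semi-graphoid properties to be incomplete. It cannot. Let $J_\mu(\sigma)$ be the conditional mutual information corresponding to a statement $\sigma$. Call a rule with premises $\sigma_1,\dots,\sigma_k$ and conclusion $\sigma$ *linear* if, for some constant $\gamma$,
$$J_\mu(\sigma)\le\gamma\sum_iJ_\mu(\sigma_i)\quad\text{for all probability measures }\mu.$$
The semi-graphoid properties are linear. So are Studený's rule and all the rules obtained from structural imsets [Studený 2005].

**Proposition 4.2:** *There is a calculus with division that embeds in a ring and obeys every linear rule, but does not obey M.*

**Proof:** Let $K$ consist of $0$ and the dual numbers $a+b\delta$, where $a>0$, $b\in\mathbb R$, and $\delta^2=0$. A reading extends to the ring of differences, where it must send $\delta$ to $0$. So no reading distinguishes $1$ from $1+\delta$. By Proposition 3.8, M fails.

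Let $m=m_0+\delta m_1$ be a nonzero $K$-measure. For real $t$ near $0$, let $\mu_t$ be the normalization of $m_0+tm_1$. Its support does not depend on $t$. Given $\sigma=I(\mathbf X,\mathbf Y|\mathbf Z)$, let $\pi_t$ be the marginal of $\mu_t$ on these variables, and let
$$\nu_t(\mathbf x,\mathbf y,\mathbf z)=\mu_t(\mathbf x,\mathbf z)\mu_t(\mathbf y,\mathbf z)/\mu_t(\mathbf z),$$
with $0/0=0$. Then $\sigma$ holds for $m$ iff $\pi_t-\nu_t=O(t^2)$.

Now $J_{\mu_t}(\sigma)$ is the Kullback–Leibler divergence of $\pi_t$ from $\nu_t$. If $\pi_t-\nu_t=O(t^2)$, then the two measures have the same support and are bounded away from $0$ on it. The $\chi^2$ upper bound on the divergence then gives $J_{\mu_t}(\sigma)=O(t^4)$. The converse follows from Pinsker's inequality. Thus $\sigma$ holds for $m$ iff $J_{\mu_t}(\sigma)=O(t^4)$. A linear rule carries this property from its premises to its conclusion. ∎

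This is related to the theorem of Kaced and Romashchenko [2013] that the inequality of Zhang and Yeung [1997] is essentially conditional. Every law of probability on three variables follows from the semi-graphoid properties [Studený 2005], so Proposition 4.2 also shows that four variables are necessary in Theorem 3.1.

## 5 RANKING FUNCTIONS

In this section, calculi have division and measures are regular. This is the setting in which Spohn [1994] compares ranking functions with strictly positive probability measures. Some laws of probability are known to fail for ranking functions. I know of no earlier rule that holds for finite-valued ranking functions and fails for a strictly positive probability measure. The rule below does this, and thereby characterizes ranking calculi.

The rule has eight *core* variables, namely $\mathbf X=\{X_1,X_2,X_3\}$, $\mathbf Y=\{Y_1,Y_2,Y_3\}$, $U$, and $V$. Let $\mathbf Z$ be the set of core variables, and let $\mathbf Z_i=\mathbf Z-\{X_i,Y_i\}$. There are also ten *auxiliary* variables, namely $B$ and $A_i,A_i',E_i$ for $i=1,2,3$. Say that $\mathbf H$ *splits* $\mathbf S$ if $I(T,\mathbf S-\{T\}|\mathbf H)$ for all $T\in\mathbf S$. Rule R has the conclusion $I(U,V)$ and the following premises.

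R1. $I(\mathbf X,\{U,V\})$ and $I(\mathbf Y,\{U,V\})$.

R2. $\mathbf Z$ splits the set of auxiliary variables. Each of $A_i$ and $A_i'$ is independent of $\{X_i,Y_i\}$ given $\mathbf Z_i$.

R3. Each of $A_i$ and $A_i'$ splits $\mathbf Z_i$, and each $E_i$ splits $\mathbf Z$.

R4. Each of $\{B,E_1,E_2,E_3\}$ and $\{B,A_1,A_1',A_2,A_2',A_3,A_3'\}$ splits $\mathbf Z$.

**Theorem 5.1:** *For a calculus $K$ with division, the following are equivalent:*

(a) *R holds for all regular $K$-measures.*

(b) *$1+1=1$ in $K$.*

(c) *$K-\{0\}$ embeds in a product of totally ordered abelian groups, with addition becoming the coordinatewise minimum and multiplication the coordinatewise sum.*

(d) *Every rule that holds for all finite-valued ranking functions holds for all regular $K$-measures.*

Condition (c) says that a regular $K$-measure is a family of possibly nonstandard ranking functions.

The auxiliary variables serve to express one identity among the marginals of the core. For nowhere-zero functions $f,g$ of the core variables, write $f\approx g$ if $f/g$ is a product of functions of single variables. Let $m_0$ and $m_i$ be the marginals of $m$ on $\mathbf Z$ and $\mathbf Z_i$, viewed as functions of $\mathbf z$. For a value $h$ of an auxiliary variable, let $\ell_h(\mathbf z)=m(h,\mathbf z)/m(\mathbf z)$.

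**Lemma 5.2:** *Let $m$ be regular and satisfy R2. Then R3 and R4 hold iff, for all values of the auxiliary variables,*
$$\ell_{a_i}\approx\ell_{a_i'}\approx m_i^{-1},\qquad\ell_{e_i}\approx m_0^{-1},\qquad\ell_b\approx m_0^2,\tag{4}$$
*and moreover*
$$m_0^3\approx(m_1m_2m_3)^2.\tag{5}$$

**Proof:** By repeated use of (1), $\mathbf H$ splits $\mathbf S$ iff, for each $\mathbf h$, the function $m(\mathbf s,\mathbf h)$ is a product of functions of the single variables in $\mathbf S$. By R2, for any set $\mathbf H$ of auxiliary variables, $m(\mathbf z,\mathbf h)$ is $m_0(\mathbf z)$ times the product of the corresponding factors $\ell_h(\mathbf z)$. R2 also gives $m(\mathbf z_i,a_i)=m_i\ell_{a_i}$, and similarly for $A_i'$.

So R3 is equivalent to the conditions in (4) on $A_i$, $A_i'$, and $E_i$. Given these, the two parts of R4 say that
$$m_0\,\ell_b\,m_0^{-3}\approx1\quad\text{and}\quad m_0\,\ell_b\,(m_1m_2m_3)^{-2}\approx1.$$
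Together they are equivalent to $\ell_b\approx m_0^2$ and (5). ∎

**Lemma 5.3:** *R holds for every finite-valued ranking function $\kappa$.*

**Proof:** Assume the premises. In additive notation, (5) gives
$$3\kappa_0-2(\kappa_1+\kappa_2+\kappa_3)=f(\mathbf x)+g(\mathbf y)+\alpha(u)+\beta(v)$$
for some functions $f,g,\alpha,\beta$. Fix $(u,v)$, and let $O$ be the nonempty set of pairs $(\mathbf x,\mathbf y)$ with $\kappa(\mathbf x,\mathbf y,u,v)=\kappa(u,v)$. Since $\kappa(u,v)\le\kappa_i\le\kappa_0$, all four marginals equal $\kappa(u,v)$ on $O$. Thus
$$f(\mathbf x)+g(\mathbf y)=-3\kappa(u,v)-\alpha(u)-\beta(v)\quad\text{on }O.\tag{6}$$
By R1, the two projections of $O$ are $\{\mathbf x:\kappa(\mathbf x)=0\}$ and $\{\mathbf y:\kappa(\mathbf y)=0\}$. Since $f+g$ is constant on $O$, a pair in $O$ that maximizes $f$ also minimizes $g$. So the right side of (6) equals
$$\max_{\kappa(\mathbf x)=0}f(\mathbf x)+\min_{\kappa(\mathbf y)=0}g(\mathbf y),$$
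which does not depend on $(u,v)$. Hence $\kappa(u,v)$ is the sum of a function of $u$ and a function of $v$, and $I(U,V)$ holds. ∎

**Lemma 5.4:** *R fails for a strictly positive probability measure with rational values.*

**Proof:** Normalization can be left to the end. Let $X_i$ and $Y_i$ range over the integers modulo $3$, and let $U,V$ be binary. Put $t_i=x_i-y_i$, and let $N$ be the number of pairs $j<k$ with $t_j=t_k$. Define
$$m_0(\mathbf x,\mathbf y,u,v)=\begin{cases}4^N&\text{if }u=v=1,\\ 9&\text{otherwise.}\end{cases}$$
Summing over $\mathbf y$ for fixed $\mathbf x$, or the other way around, gives $3\cdot64+18\cdot4+6=270$ if $u=v=1$, and $243$ otherwise. So R1 holds and $I(U,V)$ fails.

To check (5), let $\{i,j,k\}=\{1,2,3\}$. The sum of $4^N$ over $t_i$ is $64+4+4=72$ if $t_j=t_k$, and $4+4+1=9$ otherwise. Each value of $t_i$ comes from three pairs $(x_i,y_i)$. So if $u=v=1$, then $m_1m_2m_3=27^3\cdot8^N$. For the other values of $(u,v)$, each $m_i$ is $81$. In both cases,
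$$m_0^3/(m_1m_2m_3)^2=3^{-18}.$$

It remains to attach the auxiliary variables. Let $F$ be any positive rational-valued function of a set $\mathbf S$ of core variables. I construct a variable $H$ with positive rational conditional probabilities $\ell_h(\mathbf s)\approx F(\mathbf s)$. Let $h$ range over the values of $\mathbf S$, and let $\Delta(h,\mathbf s)$ be the Hamming distance. Consider the linear system
$$\sum_h\lambda_h\,\varepsilon^{\Delta(h,\mathbf s)}=1/F(\mathbf s).$$
At $\varepsilon=0$ its matrix is the identity. So for small rational $\varepsilon>0$, it has a positive rational solution. Put $\ell_h(\mathbf s)=\lambda_h\varepsilon^{\Delta(h,\mathbf s)}F(\mathbf s)$. These values sum to $1$ over $h$, and $\ell_h\approx F$.

Apply this construction with $F=m_i^{-1}$ on $\mathbf Z_i$ for $A_i$ and $A_i'$, with $F=m_0^{-1}$ on $\mathbf Z$ for $E_i$, and with $F=m_0^2$ on $\mathbf Z$ for $B$. Multiply $m_0$ by the ten resulting conditional probabilities. Then R2 and (4) hold by construction, so R3 and R4 hold by Lemma 5.2. ∎

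**Proof of Theorem 5.1:** Assume (a). If the positive integers had distinct images in $K$, then $K$ would contain a copy of $\mathbb Q_{\ge0}$, contradicting Lemma 5.4. So two of them coincide, and hence they have only finitely many images. Since $2$ is a unit, $2^j=1$ in $K$ for some $j\ge1$. The nonzero element $s=1+2+\dots+2^{j-1}$ then satisfies $2s=s$. This gives (b).

Given (b), addition is a semilattice operation on the group $K-\{0\}$, and multiplication distributes over it. So this group is a lattice-ordered abelian group, with addition as its meet. Every such group embeds, preserving meets, in a product of totally ordered abelian groups [Birkhoff 1967, Chapter XIII]. This is (c).

For fixed ranges, a rule about finite ranks is a universal sentence about totally ordered abelian groups. If it is true in $\mathbb Z$, then it is true in $\mathbb Q$, by clearing denominators. Every totally ordered abelian group embeds in a nontrivial divisible one, and all of these are elementarily equivalent to $\mathbb Q$ [Marker 2002, Section 3.1]. So the rule holds in every factor of the product, and (c) implies (d).

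Finally, (d) implies (a) by Lemma 5.3. ∎

Lemmas 5.3 and 5.4 also give the following result.

**Corollary 5.5:** *There is a strictly positive probability measure on $18$ variables whose independencies are not those of any finite-valued ranking function, whatever finite ranges are used.*

## 6 CONCLUSION

The semi-graphoid properties are shared by many calculi of uncertainty, but a single further rule can determine the arithmetic. Among calculi with division, M singles out sets of probability measures, and R (for regular measures) singles out sets of ranking functions. In both cases, the sets are represented in the pointwise way that Halpern proposed. For arbitrary commutative semirings, WU and M imply every law of probability. This is consistent with the absence of a finite axiomatization, because the proof applies M to measures other than the one whose independencies are at issue.

I have assumed that the semiring laws hold for all values and that every assignment of values to worlds is a measure. Halpern's axioms constrain the operations only on the arguments that occur in a given space. Some richness assumption is unavoidable, since a class of measures with too few independencies obeys M trivially. I do not know the weakest one that suffices.
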